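# A Note on Maximum Linear Separation of Two Bivariate Distributions: A Short Proof of Existence and Consistency

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Vexler, Liu, Schisterman and Wu studied the combination $X_1+\lambda X_2$ that best separates two absolutely continuous bivariate distributions. We give a short, self-contained proof of their existence and consistency results, based on a single univariate distribution function. A finite optimal $\lambda$ exists if the first marker outperforms the second and the second outperforms chance. The empirical estimator of the separation is consistent uniformly in $\lambda$, as is the smoothed estimator for any integrable kernel of integral one and any vanishing non-random bandwidth. The estimated $\lambda$ is consistent if the maximum is well separated.

*AMS subject classifications.* Primary: 62G20; Secondary: 62H30.

*Key words and phrases:* Area under the ROC curve; Kernel smoothing; Linear combination; Polar angle; Uniform consistency.

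## 1 Introduction

The probability that a marker is larger in a diseased subject than in a healthy one is the area under the marker's receiver operating characteristic (ROC) curve. With two markers, one may look for the linear combination of largest area. Let $\mathbf X=(X_1,X_2)'$ and $\mathbf Y=(Y_1,Y_2)'$ be independent observations from the two populations, and put

$$\rho(\lambda)=P\{X_1+\lambda X_2>Y_1+\lambda Y_2\},\qquad \rho^*=\sup_{-\infty<\lambda<\infty}\rho(\lambda). \tag{1.1}$$

For normal populations the best combination is explicit [16]. Vexler, Liu, Schisterman and Wu [17] treat general absolutely continuous populations, and work with $\rho^*$ as the measure of maximum linear separation (MLS). Their main result has three parts.

1. If $P\{X_1>Y_1\}>P\{X_2>Y_2\}>1/2$, then $\rho^*$ is attained at a finite $\lambda^{opt}$ [17, Proposition 2.1].
2. The empirical estimator of $\rho(\lambda)$, and its kernel versions with vanishing bandwidth, converge in probability uniformly in $\lambda$. Their suprema therefore converge to $\rho^*$ [17, (3.11) and (3.12)].
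3. If the maximum is well separated, the estimated coefficient converges in probability to $\lambda^{opt}$ [17, Section 3.2].

The difficulty lies in the uniformity in part 2. In [17] the error at $\lambda$ is bounded by two Kolmogorov-Smirnov statistics of the projected samples. The laws of these statistics are free of $\lambda$, but the statistics themselves vary with $\lambda$, so their supremum needs a further argument. The Glivenko-Cantelli theorem for half-planes [14, 18] supplies one. Other routes cover the parameter set by small neighbourhoods, as for the maximum rank correlation estimator [8], or use uniform bounds for U-processes and rank processes over Vapnik-Chervonenkis classes [5, 6, 15].

In this note we show that none of these tools is needed. The function $\rho(\lambda)$ is an increment of the distribution function of the polar angle of $\mathbf X-\mathbf Y$, and this angle does not depend on $\lambda$. Part 1 can be read off from that formula. Part 2 reduces to the variance of an average of indicators, in one calculation for all the estimators.

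The ingredients have precedents. Half-planes through the origin are treated as half-circles in the tests of Hodges [10] and Ajne [1]. Zhou and Skiena [19] maximize the empirical ROC area by sorting the slopes of the pairwise differences. Closest to our formula is [17, (2.5)], which writes $\rho(\lambda)$ through two conditional distributions of a slope, but is used there only to interpret a smoothness condition. Lemma 3.1 below is a known inequality from minimum distance estimation (cf. [4]), and the step from part 2 to part 3 is standard. Our contribution is the proof assembled from them.

Section 2 proves existence. Section 3 proves consistency and adds confidence bounds. Section 4 discusses the scope of the argument.

## 2 Existence of the optimal combination

Write $(U,V)=(X_1-Y_1,\,X_2-Y_2)$, $\rho_1=P\{U>0\}$ and $\rho_2=P\{V>0\}$. The conditions of [17] are as follows.

(A0) The independent vectors $\mathbf X$ and $\mathbf Y$ have absolutely continuous distributions.

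(A1) $\rho_1>\rho_2$.

(A2) $\rho_2>1/2$.

Let $\arg(u,v)\in(-\pi,\pi]$ be the polar angle of a point, with $\arg(0,0)=\pi$. Two vectors have a positive inner product exactly when they form an acute angle. Hence, for $|\theta|\le\pi/2$,

$$u\cos\theta+v\sin\theta>0\iff \theta-\pi/2<\arg(u,v)<\theta+\pi/2. \tag{2.2}$$

Let $H$ be the distribution function of $\arg(U,V)$. Under (A0) the vector $(U,V)$ has a density, so every ray has probability zero and $H$ is continuous. Thus, for $|\theta|<\pi/2$,

$$\rho(\tan\theta)=R(\theta),\qquad\text{where}\quad R(\theta)=H(\theta+\pi/2)-H(\theta-\pi/2). \tag{2.3}$$

**Proposition 2.1** *Under* (A0)-(A2), *there is a finite $\lambda^{opt}$ with $\rho(\lambda^{opt})=\rho^*$. This value exceeds the limits of $\rho(\lambda)$ at $\pm\infty$.*

*Proof.* The function $R$ is continuous on $[-\pi/2,\pi/2]$. By (2.2),

$$R(0)=\rho_1>R(\pi/2)=\rho_2>R(-\pi/2)=1-\rho_2 .$$

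So $R$ attains its maximum at an interior point $\theta_0$, and we take $\lambda^{opt}=\tan\theta_0$. ∎

The following remarks concern the scope of this statement. No proof below depends on them.

**Remark 2.1.** Suppose that $\rho''$ exists and never vanishes on an interval containing $\lambda^{opt}$ (cf. [17, Remark 2.2]). Then $\lambda^{opt}$ is the only maximizer in that interval. A second one would be a second zero of $\rho'$, contrary to Rolle's theorem.

**Remark 2.2.** The MLS measure is first defined in [17] as $\rho=\max_{\mathbf a}P\{\mathbf a'\mathbf X>\mathbf a'\mathbf Y\}$, and is then identified with $\rho^*$. Fixing a coefficient is, however, a restriction (see also [3]). Every $\mathbf a\ne0$ is a positive or negative multiple of some $(\cos\theta,\sin\theta)'$ with $|\theta|\le\pi/2$, so its separation is $R(\theta)$ or $1-R(\theta)$. Under (A0) alone, therefore, $\rho$ is attained and

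$$\rho=\tfrac12+\sup_\lambda\left|\rho(\lambda)-\tfrac12\right|. \tag{2.4}$$

This can exceed $\rho^*$ even under (A0)-(A2). Let $\mathbf Y$ be uniform on the disc of radius $0.01$ about the origin. Let $\mathbf X$ be uniform on the disc of the same radius about $(1,2)$, $(-2,-1)$ or $(1,-1)$, with probabilities $0.6$, $0.3$ and $0.1$. Then $\rho_1=0.7$ and $\rho_2=0.6$. The first two clusters have angles near $63^\circ$ and $-153^\circ$, so no interval in (2.2) meets both, and $\rho^*=0.7$. Yet $\mathbf a=(-1,1)'$ gives $0.9$. We shall estimate both $\rho^*$ and $\rho$.

**Remark 2.3.** The extension of Proposition 2.1 to three markers sketched in [17, Remark 2.1] fails for the same reason. Let $\mathbf W=\mathbf X-\mathbf Y$ be as in the last example. Add an independent leading marker whose difference $T$ lies in $(0,1)$ with probability $0.8$, is otherwise less than $-5$, and is unbounded below. The three areas are $0.8$, $0.7$ and $0.6$, and the last two markers have $\rho^*=0.7$, so the hypotheses of that remark hold.

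Put $q(\mathbf b)=P\{T+\mathbf b'\mathbf W>0\}$. If $|\mathbf b|\le2$, then $\mathbf b'\mathbf W\le5$, so $q(\mathbf b)\le0.8$. If $|\mathbf b|>2$, then $\mathbf b'\mathbf W\le-|\mathbf b|/2<-1$ on one of the clusters, and since $T$ is unbounded below, $q(\mathbf b)<0.9$. But $q(\mathbf b)\to0.9$ along the ray through $(-1,1)$. Hence $q$ has no finite maximizer.

## 3 Nonparametric estimation

Let $(X_{1j},X_{2j})$, $1\le j\le n$, and $(Y_{1k},Y_{2k})$, $1\le k\le m$, be independent random samples of $\mathbf X$ and $\mathbf Y$. Put $U_{jk}=X_{1j}-Y_{1k}$ and $V_{jk}=X_{2j}-Y_{2k}$. Let $K$ be an integrable function, possibly signed, with $\int K=1$, and let $h=h_{nm}\ge0$ be non-random. Define

$$\hat\rho_{nm}(\lambda)=\int K(t)\,\hat r_{ht}(\lambda)\,dt,\qquad \hat r_s(\lambda)=\frac1{nm}\sum_{j=1}^n\sum_{k=1}^m I\{U_{jk}+\lambda V_{jk}>s\}. \tag{3.5}$$

This covers every estimator whose consistency is considered in [17]. In the notation used there:

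- $h=0$ gives the empirical form;
- $K=\phi$ gives the kernel-smooth form;
- $K(t)=K_X(-t)$ and $K=K_Y$ give the two kernel-empirical forms;
- $K(t)=\int K_X(u)K_Y(u+t)\,du$ gives the normalized full kernel form.

### 3.1 Consistency of the estimated separation

Monotonicity lets us replace a supremum by an integral.

**Lemma 3.1** *If $A$ and $H$ are distribution functions and $H$ is continuous, then*

$$\sup_x|A(x)-H(x)|^3\le3\int(A-H)^2\,dH.$$

*Proof.* Fix $x$ with $A(x)>H(x)$. If $H(x)<H(y)<A(x)$, then $y>x$, so $A(y)-H(y)\ge A(x)-H(y)>0$. Integrating over these $y$ and substituting $u=H(y)$ gives

$$\int(A-H)^2\,dH\ge\int_{H(x)}^{A(x)}(A(x)-u)^2\,du=\tfrac13\,(A(x)-H(x))^3 .$$

The case $A(x)<H(x)$ is symmetric. ∎

**Proposition 3.1** *Assume* (A0), *and let $\Delta_{nm}=\sup_\lambda|\hat\rho_{nm}(\lambda)-\rho(\lambda)|$. If $n,m\to\infty$ and $h\to0$, then $E\Delta_{nm}\to0$.*

*Proof.* For real $s$, let $\hat H_s$ be the empirical distribution function of the $nm$ angles $\arg(U_{jk}-s,V_{jk})$, and put $D_s=\sup_x|\hat H_s(x)-H(x)|$. By (2.2),

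$$\hat r_s(\tan\theta)=\hat H_s\big((\theta+\pi/2)-\big)-\hat H_s(\theta-\pi/2).$$

Since $H$ is continuous, comparison with (2.3) gives $|\hat r_s(\lambda)-\rho(\lambda)|\le2D_s$ for all $\lambda$ at once. Hence

$$E\Delta_{nm}\le2\int|K(t)|\,ED_{ht}\,dt. \tag{3.6}$$

The mean of $\hat H_s$ is the distribution function $H_s$ of $\arg(U-s,V)$. Two of the $nm$ indicators averaged in $\hat H_s(x)$ are independent unless they have the same $j$ or the same $k$, and each covariance is at most $1/4$. So $\operatorname{Var}\hat H_s(x)\le(n+m)/(4nm)$, and Lemma 3.1 yields

$$(ED_s)^3\le ED_s^3\le\frac34\Big(\frac1n+\frac1m\Big)+3\int(H_s-H)^2\,dH. \tag{3.7}$$

As $s\to0$, we have $\arg(U-s,V)\to\arg(U,V)$ whenever $V\neq0$, hence almost surely. Since $H$ is continuous, $H_s\to H$ pointwise, and the integral in (3.7) tends to zero. Thus $ED_{ht}\to0$ for each $t$. As $D_s\le1$, dominated convergence in (3.6) gives the claim. ∎

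By Markov's inequality, $\Delta_{nm}\to0$ in probability. Moreover, by (1.1) and (2.4),

$$\Big|\sup_\lambda\hat\rho_{nm}(\lambda)-\rho^*\Big|\le\Delta_{nm},\qquad \Big|\tfrac12+\sup_\lambda\big|\hat\rho_{nm}(\lambda)-\tfrac12\big|-\rho\Big|\le\Delta_{nm}. \tag{3.8}$$

So both versions of the MLS measure are estimated consistently.

**Remark 3.1.** The smoothing argument in [17] assumes in addition that $|K_X(u/s)\,u/s^2|\le c$ for all $u$ and all $s>0$. We do not use this condition. In fact no kernel satisfies it: putting $u=ts$ and letting $s\to0$ forces $tK_X(t)=0$.

### 3.2 Consistency of the estimated combination

As in [17, (3.15)], suppose that the maximum at a finite $\lambda^{opt}$ is well separated, that is,

$$\gamma(\eta)=\rho(\lambda^{opt})-\sup_{|\lambda-\lambda^{opt}|>\eta}\rho(\lambda)>0\quad\text{for every }\eta>0. \tag{3.9}$$

Let $M_{nm}$ be the set of maximizers of $\hat\rho_{nm}$ on the real line. The estimator of [17] is $\lambda_{nm}^{opt}=\inf M_{nm}$.

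**Proposition 3.2** *Assume* (A0) *and* (3.9), *and let $n,m\to\infty$ and $h\to0$. For every $\eta>0$, with probability tending to one, $M_{nm}$ is a non-empty subset of $J=[\lambda^{opt}-\eta,\lambda^{opt}+\eta]$. In particular, $\lambda_{nm}^{opt}\to\lambda^{opt}$ in probability.*

*Proof.* By Proposition 3.1, the event $2\Delta_{nm}<\gamma(\eta)$ has probability tending to one. On this event, every $\lambda\notin J$ satisfies

$$\hat\rho_{nm}(\lambda)\le\rho(\lambda^{opt})-\gamma(\eta)+\Delta_{nm}<\rho(\lambda^{opt})-\Delta_{nm}\le\hat\rho_{nm}(\lambda^{opt}).$$

The maximum over $J$ is attained, because $\hat\rho_{nm}$ is continuous if $h>0$ and takes finitely many values if $h=0$. ∎

**Remark 3.2.** Under (A0)-(A2), condition (3.9) holds as soon as the maximizer is unique. Indeed, the closure in $[-\pi/2,\pi/2]$ of $\{\theta:|\tan\theta-\lambda^{opt}|>\eta\}$ is then a compact set containing no maximizer of $R$.

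### 3.3 Confidence bounds

Take $h=0$. Under (A0)-(A2), Proposition 2.1 gives, as in [17, (3.18)],

$$\rho^*-\sup_\lambda\hat\rho_{nm}(\lambda)\le\rho(\lambda^{opt})-\hat\rho_{nm}(\lambda^{opt}).$$

The right side is the error of an ordinary Mann-Whitney statistic for two univariate continuous samples. The univariate upper confidence bounds of [2, 7] therefore carry over to $\rho^*$. These are the upper bounds of [17, Section 3.3].

The angles also give a two-sided bound, under (A0) alone. For this supplement only, we use two published inequalities.

- Massart [12]: the empirical distribution function $F_N$ of $N$ independent observations from $F$ satisfies $P\{\sup_x|F_N(x)-F(x)|>t\}\le2e^{-2Nt^2}$ for $t>0$.
- McDiarmid [13]: if a function $f$ of independent variables changes by at most $c_i$ when the $i$th variable is changed, then $P\{f>Ef+t\}\le\exp(-2t^2/\sum c_i^2)$ for $t>0$.

Suppose, by symmetry, that $n\le m$, and apply Hoeffding's averaging device [11] (cf. [9]). For each $r=1,\dots,m$, the $n$ angles with $k\equiv j+r\pmod m$ are independent, and $\hat H_0$ is the average of the $m$ resulting empirical distribution functions. Consequently

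$$E\Delta_{nm}\le2ED_0\le4\int_0^\infty e^{-2nt^2}\,dt=\sqrt{2\pi/n}.$$

Changing one observation changes $\Delta_{nm}$ by at most $1/n$ in the first sample and $1/m$ in the second. Hence, for all $n,m$ and $0<\alpha<1$,

$$P\left\{\Delta_{nm}\le\sqrt{\frac{2\pi}{\min(n,m)}}+\sqrt{\frac{n+m}{2nm}\log\frac1\alpha}\right\}\ge1-\alpha. \tag{3.10}$$

By (3.8), this gives conservative distribution-free confidence intervals for $\rho^*$ and $\rho$.

## 4 Conclusion and discussion

Propositions 2.1, 3.1 and 3.2 establish the three parts of the main result of [17] with no added assumptions. For existence the gain is modest. The original proof is already short, and (2.3) replaces its two limit calculations while supplying the continuity it leaves implicit.

The main gain is in uniform consistency. Since $H$ does not depend on $\lambda$, no covering, bracketing or symmetrization is needed, and not even the univariate Glivenko-Cantelli theorem is invoked. The two inequalities (3.6) and (3.7) handle the empirical and all the kernel estimators together, with no relation required among the rates of $n$, $m$ and $h$.

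Like the result it proves, the argument is bivariate: it uses the fact that a direction in the plane is described by one number. For uniform convergence with more markers, the general methods cited in Section 1 remain the appropriate tools.
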